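# An elementary proof that source separation is a saddle point of a cumulant cost function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cruces, Castedo and Cichocki showed that separation is a saddle point of a cumulant-based cost function for a linear mixture of two or more independent sources whose cumulants of some common order $p\ge 3$ have unit modulus. We give a short proof that uses no matrix differentials, no expansion of the log-determinant and no eigenvalues. It tests the separating system in three ways: changing the gain of one output raises the cost, leaking one source into another output has no first-order effect, and rotating two outputs lowers the cost. The proof covers every such order, every pattern of cumulant signs, and additive Gaussian noise of any covariance that is independent of the sources.

## 1. Introduction

Blind source separation (BSS) aims to recover independent signals when only unknown linear combinations of them can be measured. In the presence of noise, the observations and the outputs of the separating system are

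$$\mathbf x=\mathbf A\mathbf s+\mathbf e,\qquad \mathbf y=\mathbf B\mathbf x=\mathbf G\mathbf s+\mathbf B\mathbf e, \tag{1}$$

where $\mathbf A$ and $\mathbf B$ are invertible $N\times N$ matrices and $\mathbf G=\mathbf B\mathbf A$. The sources $s_1,\dots,s_N$ are real, zero mean and mutually independent. The noise $\mathbf e$ is Gaussian and independent of $\mathbf s$, with arbitrary covariance.

We fix an integer $\beta>1$ and write $p=1+\beta$. The sources are assumed to have finite moments of order $p$, and to be scaled so that their cumulants $\kappa_1,\dots,\kappa_N$ of that order are $\pm1$. With this scaling, separation means that $\mathbf G$ is a signed permutation matrix.

Cruces, Castedo and Cichocki [5] introduced a cost function, recalled in Section 2, and proved that separation is one of its saddle points. This theorem underlies their algorithms, which need no prewhitening. Their proof computes the first and second matrix differentials at a general $\mathbf G$, writes the $N^2\times N^2$ Hessian with Kronecker products and a commutation matrix, and finds its eigenvalues at separation. The shortest alternative known to us would adapt the second-order analysis used for the likelihood [1,2]. In the form given in [1], one expands $\log\det(\mathbf I+\boldsymbol\varepsilon)$ and the marginal terms, collects a quadratic form in $N^2$ variables, and splits it into blocks.

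In this paper we avoid both calculations. We evaluate the cost only at matrices that differ from the identity in one entry and at plane rotations, so that every determinant is known on sight. The conclusion then follows from two scalar inequalities: $\log u\le u-1$ for $u>0$, and $|q|^p\le q^2$ for $|q|\le1$.

The ingredients have clear precedents. The second inequality is the classical argument behind cumulant criteria, as in the work of Shalvi and Weinstein [8], Comon [4], and Moreau and Macchi [7]. The authors of [5] note that their cost reduces to the contrast of [7] on orthogonal matrices, and rotations appear in their plots, but neither enters their proof. Cheung and Xu [3] studied a related cost along radial lines. Our contribution is the observation that tests of this kind prove the entire theorem, including stationarity in all $N^2$ directions.

Section 2 contains the complete proof, and nothing after it is needed for the main theorem. Section 3 rederives the local convergence of the basic algorithm of [5]. Section 4 treats several cumulant orders, complex signals and additional sensors, and Section 5 concludes. Appendix A recovers the exact eigenvalues of the Hessian.

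Throughout, $g_{ij}$ denotes an entry of $\mathbf G$, $C^p_{y_i}$ is the cumulant of order $p$ of $y_i$, and $\|\cdot\|$ is the Frobenius norm. All cumulants are exact values rather than sample estimates.

## 2. The saddle point at separation

Apart from an additive constant, the cost function of [5] is

$$\Psi(\mathbf G)=\frac1p\sum_{i=1}^N|C^p_{y_i}|-\log|\det\mathbf G|. \tag{2}$$

Cumulants are the Taylor coefficients of the logarithm of the characteristic function, up to fixed factors. Hence the cumulant of order $p$ is homogeneous of degree $p$ and additive over independent variables [6, Proposition 3.12]. It vanishes for a Gaussian variable, for which that logarithm is quadratic. Therefore $C^p_{y_i}=\sum_j\kappa_jg_{ij}^p$, and

$$\Delta(\mathbf G):=p\,\bigl(\Psi(\mathbf G)-\Psi(\mathbf I)\bigr)=\sum_{i=1}^N\Bigl(\Bigl|\sum_{j=1}^N\kappa_jg_{ij}^p\Bigr|-1\Bigr)-\log\bigl(|\det\mathbf G|^p\bigr). \tag{3}$$

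**Theorem 1** (Cruces, Castedo and Cichocki [5, Theorem 1]). *In model (1), let $N\ge2$, let $p\ge3$ be an integer, and let $|\kappa_j|=1$ for all $j$. Then every signed permutation matrix $\mathbf P$ is a saddle point of $\Psi$: the gradient vanishes at $\mathbf P$, the point is neither a local maximum nor a local minimum, and the Hessian there is indefinite.*

**Proof.** The sources $\mathbf P\mathbf s$ satisfy the same hypotheses as $\mathbf s$, so we may take $\mathbf P=\mathbf I$. The function $\Delta$ is smooth near $\mathbf I$, because nothing inside an absolute value in (3) vanishes there. We perturb $\mathbf I$ in three ways.

*Gain.* Replace any one diagonal entry by $d>0$, $d\neq1$. The determinant is $d$, and

$$\Delta=d^p-1-\log(d^p)>0. \tag{4}$$

*Leakage.* Replace any one off-diagonal entry by $t$. The determinant is $1$ and a single output cumulant changes, by $\pm t^p$. Thus

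$$|\Delta|\le|t|^p. \tag{5}$$

*Rotation.* Rotate two outputs through an angle $0<\theta<\pi/2$. The determinant is $1$ and each of the two cumulants becomes $\pm\cos^p\theta\pm\sin^p\theta$. Thus

$$\Delta\le2(\cos^p\theta+\sin^p\theta-1)<2(\cos^2\theta+\sin^2\theta-1)=0. \tag{6}$$

The diagonal partial derivatives vanish at $\mathbf I$ because $d=1$ is a minimum of (4), and the off-diagonal ones vanish by (5). So $\mathbf I$ is a critical point. It is not a local maximum by (4), and it is not a local minimum by (6). Both changes are of second order: (4) has second derivative $p^2$ at $d=1$, and the first bound in (6) is $-p\theta^2+O(\theta^3)$. Hence the Hessian is indefinite. ∎

The condition $N\ge2$ is implicit in [5]. It is necessary, since for a single source (4) shows that separation is a strict minimum.

The gain and rotation tests do not require small perturbations. They therefore also give a global saddle inequality, whose left half is the contrast property of [7].

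**Corollary 1.** *Under the hypotheses of Theorem 1, for every orthogonal $\mathbf Q$ and every invertible diagonal $\mathbf D$,*

$$\Psi(\mathbf Q)\le\Psi(\mathbf I)\le\Psi(\mathbf D).$$

*In each inequality, equality holds exactly when the matrix is a signed permutation.*

**Proof.** The rows of $\mathbf Q$ have unit length, so (3) gives

$$\Delta(\mathbf Q)\le\sum_{i,j}\bigl(|q_{ij}|^p-q_{ij}^2\bigr)\le0\le\sum_i\bigl(|d_{ii}|^p-1-\log(|d_{ii}|^p)\bigr)=\Delta(\mathbf D).$$

Equality forces all $q_{ij}\in\{0,\pm1\}$ on the left and all $d_{ii}=\pm1$ on the right. Conversely, $\Delta$ vanishes at every signed permutation. ∎

## 3. Local convergence

To locate the saddle point, [5] proposes the cumulant-based iterative inversion (CII) algorithm

$$\mathbf B^{(n+1)}=\mathbf B^{(n)}-\mu(\mathbf M-\mathbf I)\mathbf B^{(n)},\qquad M_{ij}=\operatorname{Cum}(y_i,\underbrace{y_j,\dots,y_j}_{\beta})\operatorname{sign}(C^p_{y_j}), \tag{7}$$

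where $\mathbf M$ is evaluated at the current outputs. Its local behavior comes from the fact already seen in (5): leakage enters the cumulants through a high power. For completeness we derive the conclusions of [5, Theorems 2 and 3] for this algorithm. The argument is the linearization of [5, Appendix D], written entry by entry.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and run (7) with exact cumulants and a constant step size $\mu$. The iterates do not depend on the Gaussian noise. If $\mathbf G^{(n)}=(\mathbf I+\boldsymbol\varepsilon)\mathbf P$ and $\mathbf G^{(n+1)}=(\mathbf I+\boldsymbol\varepsilon')\mathbf P$ for a signed permutation $\mathbf P$, then as $\boldsymbol\varepsilon\to\mathbf 0$,*

$$\varepsilon'_{ii}=(1-p\mu)\varepsilon_{ii}+O(\|\boldsymbol\varepsilon\|^2),\qquad \varepsilon'_{ij}=(1-\mu)\varepsilon_{ij}+O(\|\boldsymbol\varepsilon\|^2)\quad(i\ne j). \tag{8}$$

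*In particular, the two linear rates do not depend on the source distributions, and the algorithm converges locally to $\mathbf P$ when $0<\mu<2/p$.*

**Proof.** Again take $\mathbf P=\mathbf I$. By multilinearity and independence,

$$M_{ij}=\operatorname{sign}\Bigl(\sum_k\kappa_kg_{jk}^p\Bigr)\sum_k\kappa_kg_{ik}g_{jk}^{\beta},$$

which does not involve the noise. Near $\mathbf I$ the sign equals $\kappa_j$, and the terms with $k\ne j$ in the last sum are $O(\|\boldsymbol\varepsilon\|^2)$ because $\beta\ge2$. Hence $M_{ij}=g_{ij}g_{jj}^\beta+O(\|\boldsymbol\varepsilon\|^2)$. To first order, $\mathbf M-\mathbf I$ thus has diagonal entries $p\varepsilon_{ii}$ and off-diagonal entries $\varepsilon_{ij}$. Multiplying (7) on the right by $\mathbf A$ gives (8).

If $0<\mu<2/p$, choose $\rho$ with $\max\{|1-\mu|,|1-p\mu|\}<\rho<1$. Then (8) gives $\|\boldsymbol\varepsilon'\|\le\rho\|\boldsymbol\varepsilon\|$ on a small ball about $\mathbf 0$, which proves convergence. ∎

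This is a local statement. We neither use nor reprove the discussion of non-separating equilibria in [5, Appendices B and C].

## 4. Extensions

The same three tests handle the following variants, all considered in [5]. We continue to assume $N\ge2$.

### 4.1. Several cumulant orders

Let $p$ range over a finite set of integers, each at least $3$, with weights $w_p>0$. Assume that the sources have finite moments of these orders and that their cumulants $\kappa_{j,p}$ satisfy $\sum_pw_p|\kappa_{j,p}|=1$ for every $j$. Individual cumulants may be zero. Consider the cost

$$\sum_p\frac{w_p}{p}\sum_i|C^p_{y_i}|-\log|\det\mathbf G|.$$

It is differentiable at $\mathbf I$, since a term $|C^p_{y_i}|$ is smooth there if $\kappa_{i,p}\ne0$ and is $O(\|\mathbf G-\mathbf I\|^3)$ otherwise. Put $a_{j,p}=w_p|\kappa_{j,p}|/p$.

- A gain $d>0$, $d\ne1$, on output $i$ changes the cost by $\sum_pa_{i,p}\bigl(d^p-1-\log(d^p)\bigr)>0$.
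- A leakage $t$ of source $j$ changes it by at most $\sum_pa_{j,p}|t|^p$ in modulus.
- A rotation of outputs $1$ and $2$ through $0<\theta<\pi/2$ changes it by an amount no greater than $\sum_p(a_{1,p}+a_{2,p})(\cos^p\theta+\sin^p\theta-1)<0$.

As before, separation is a critical point and is not a local extremum.

### 4.2. Complex signals

Let $p\ge4$ be even and conjugate half of the arguments of each cumulant. The source cumulants are then real, and we assume that they are $\pm1$. Equation (3) holds with $|g_{ij}|^p$ in place of $g_{ij}^p$.

Allow $d\neq0$ and $t$ to be complex. The gain test gives $\Delta=|d|^p-1-\log(|d|^p)\ge0$, with strict inequality when $|d|\ne1$, while (5) and (6) are unchanged. The partial derivatives with respect to both real and imaginary parts therefore vanish at separation, and all the conclusions of Theorem 1 follow.

### 4.3. Additional sensors

Suppose that there are $L>N$ sensors, so that $\mathbf A$ is $L\times N$ of rank $N$ and $\mathbf B$ is $N\times L$. The matrix $\mathbf G$ is still square, and $\mathbf B\mathbf e$ is still Gaussian and independent of the sources. Thus (3) and Theorem 1 hold unchanged for $\Psi$ as a function of $\mathbf G$.

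## 5. Conclusions

For two or more independent sources with unit-modulus cumulants of a common order $p\ge3$, the saddle point theorem of [5] follows from three direct evaluations of the cost. Gain and leakage establish stationarity, while gain and rotation supply the directions of ascent and descent. The signs of the cumulants disappear in the triangle inequality, so no separate cases arise for mixed signs or for odd and even orders.

## Appendix A. Eigenvalues of the Hessian at separation

The proof in [5] also identifies the eigenvalues $1+\beta$, $1$ and $-1$. Theorem 1 does not need them, but under its hypotheses they can be found by moving two entries of $\mathbf I$ at a time.

Near $\mathbf I$ we have $|C^p_{y_i}|=g_{ii}^p+\sum_{j\ne i}\kappa_i\kappa_jg_{ij}^p$. Since $p\ge3$, the last sum contributes nothing to the Hessian at $\mathbf I$. We may therefore work with $\frac1p\sum_ig_{ii}^p-\log\det\mathbf G$. A second partial derivative involves at most two entries, and there are two cases.

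If the entries are a pair $g_{ij},g_{ji}$ with $i\ne j$, the function is a constant minus $\log(1-g_{ij}g_{ji})$, whose mixed derivative at the origin is $1$.

In every other case $\det\mathbf G=\prod_ig_{ii}$, because a non-identity permutation uses either such a pair or at least three off-diagonal entries. The function is then $\sum_i(g_{ii}^p/p-\log g_{ii})$. Its only non-zero second derivatives at $\mathbf I$ are those taken twice in the same $g_{ii}$, and they equal $p$.

The Hessian is thus the direct sum of $N$ scalar blocks $(p)$ and $N(N-1)/2$ blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Its eigenvalues are $p=1+\beta$, with multiplicity $N$, and $1$ and $-1$, each with multiplicity $N(N-1)/2$.
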